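# Convergence of Reparameterized Policy Gradient Without Unrolling, Mixing Bounds, or Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasan et al. (2024) support their incremental actor-critic method with a convergence theorem for an idealized variant, RPG-TD. After $T$ updates with batch size $M$, some iterate has expected squared gradient norm at most $c_1/T+c_2/M+c_3\kappa^2$, where $\kappa$ measures the bias of the critic. We prove this theorem with one regularity lemma and one telescoping inequality. The simplification comes from comparing the critic with the compatible weights instead of the temporal-difference fixed point. We recover the stated constants, allow larger actor step sizes, and remove the lower bound on $M$. We also make explicit a normalization that the original proof uses implicitly, and show that the statement fails without it.

## 1 Introduction

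Robots with limited onboard computation benefit from learning rules that use each sample once and then discard it. The Action Value Gradient method of Vasan et al. (2024) is such a rule. It pairs a reparameterization gradient for the actor with a temporal-difference (TD) update for the critic. The main theoretical result of that paper, Theorem 3 in its Appendix I, concerns a variant with a linear critic and independent samples, called RPG-TD. It extends and corrects an analysis of deterministic policies by Xiong et al. (2022).

The difficulty is that the actor depends on the critic, while the critic's target moves with the actor. Both earlier proofs follow the distance from the critic to the TD fixed point. They unroll a recursion for this distance, bound the resulting double sums by policy gradients, and substitute the result into a second summed inequality. Vasan et al. prepare this argument with seven lemmas and a perturbation theorem for ergodic Markov chains (Mitrophanov, 2005).

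The TD fixed point is an awkward reference. It does not give the true policy gradient, and the assumptions do not make it continuous in the policy parameters. The *compatible weights* (Silver et al., 2014) have both properties. We therefore measure the critic's error from them. Their only defect is a nonzero mean TD update, which enters the argument as a single additive term.

We combine this choice with a potential of the form used by Chen et al. (2021): the objective plus a squared tracking error. The coupling terms then cancel within each iteration. The required regularity follows from one product rule for the discounted resolvent. In Sec. 2, we describe the setting. In Sec. 3, we state and prove the result without invoking any earlier convergence or perturbation theorem. Appendix A justifies our conventions and discusses related analyses.

## 2 Background

We consider a Markov decision process with transition kernel $P$, initial distribution $d_0$, and discount factor $\gamma\in(0,1)$. Rewards have mean $r(s,a)$ and absolute value at most $R$. The action set is an open subset of a Euclidean space, or the closure of one. The policy with parameters $\theta\in\mathbb R^n$ takes the action $f_\theta(s,\epsilon)$, where $\epsilon\sim p$. We write $\psi_\theta=\nabla_\theta f_\theta$. Vector norms are Euclidean, and matrix norms are operator norms.

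Let $P_\theta$ be the state transition kernel under this policy, and let $d_\theta$ be its stationary distribution. Define

$$
G_\theta=\sum_{t\ge0}\gamma^tP_\theta^t=(I-\gamma P_\theta)^{-1},\qquad
V_\theta=G_\theta\,\mathbb E_\epsilon\, r(\cdot,f_\theta(\cdot,\epsilon)),
$$

$$
Q_\theta(s,a)=r(s,a)+\gamma\int V_\theta(s')\,P(ds'|s,a).
$$

The discounted visitation distribution and the corresponding objective are

$$
\nu_\theta=(1-\gamma)\,d_0G_\theta,\qquad J(\theta)=(1-\gamma)\,\mathbb E_{s\sim d_0}V_\theta(s).
$$

In particular, $|J|\le R$. Vasan et al. omit the factor $1-\gamma$ from both definitions. However, their algorithm and their variance bound treat $\nu_\theta$ as a probability distribution, which requires this factor. Appendix A.2 shows that it cannot simply be dropped, and gives the version for the unnormalized return.

Let $q_\theta(s,\epsilon)=\nabla_aQ_\theta(s,a)|_{a=f_\theta(s,\epsilon)}$. With expectations over $s\sim\nu_\theta$ and $\epsilon\sim p$, set

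$$
g_\theta=\mathbb E[\psi_\theta q_\theta],\qquad
\Psi_\theta=\mathbb E[\psi_\theta\psi_\theta^\top],\qquad
u_\theta=\Psi_\theta^{-1}g_\theta .
$$

The vector $u_\theta$ minimizes $\mathbb E\|\psi_\theta^\top w-q_\theta\|^2$ over $w$. These are the compatible weights, denoted $w^*_{\xi_\theta}$ by Vasan et al. The critic uses features $\phi(s,a)\in\mathbb R^n$.

**Algorithm 1 (RPG-TD).** Start from $\theta_0,w_0$, with step sizes $\alpha_\theta,\alpha_w>0$. At iteration $t$:

1. Draw $M$ independent transitions $(s_j,a_j,r_j,s'_j,a'_j)$ under the policy $f_{\theta_t}$, with $s_j\sim d_{\theta_t}$. Writing $\phi_j=\phi(s_j,a_j)$ and $\phi_j'=\phi(s_j',a_j')$, form
$$\hat A_t=\frac1M\sum_j\phi_j(\gamma\phi'_j-\phi_j)^\top,\qquad \hat b_t=\frac1M\sum_jr_j\phi_j .$$
2. Let $\hat\Psi_t$ be the average of $\psi_{\theta_t}\psi_{\theta_t}^\top$ over $M$ independent draws from $\nu_{\theta_t}\times p$.
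3. Update
$$w_{t+1}=w_t+\alpha_w(\hat A_tw_t+\hat b_t),\qquad \theta_{t+1}=\theta_t+\alpha_\theta\hat\Psi_tw_t .$$

Let $A_\theta$ and $b_\theta$ be the means of $\hat A_t$ and $\hat b_t$ when $\theta_t=\theta$. The TD fixed point and its largest distance from the compatible weights are

$$
w^*_\theta=-A_\theta^{-1}b_\theta,\qquad \kappa=\sup_\theta\|w^*_\theta-u_\theta\|.
$$

## 3 Convergence Analysis for RPG-TD

For a signed measure $\mu$, let $\|\mu\|_1=\int|\mu(ds)|$. For a signed kernel $N$, let $\|N\|=\sup_s\|N(s,\cdot)\|_1$. We write $\operatorname{Lip}(\cdot)$ for the best Lipschitz constant in $\theta$, uniform over all other arguments.

### 3.1 Convergence Result

We use the four assumptions of Vasan et al. (2024). All constants in them are positive and uniform in $\theta$, $s$, and $\epsilon$.

**Assumption 1.** $\operatorname{Lip}(f_\theta)\le L_f$, $\operatorname{Lip}(\psi_\theta)\le L_\psi$, and $\Psi_\theta\succeq(1-\gamma)\lambda_\Psi I$.

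**Assumption 2.** $\|P(\cdot|s,a)-P(\cdot|s,a')\|_1\le L_P\|a-a'\|$ and $|r(s,a)-r(s,a')|\le L_r\|a-a'\|$.

**Assumption 3.** The gradient $\nabla_aQ_\theta(s,a)$ exists and is $L_Q$-Lipschitz in $a$.

**Assumption 4.** $\|\phi\|\le C_\phi$, and every eigenvalue of $A_\theta$ has modulus at least $\lambda_A$.

Our condition on $\Psi_\theta$ follows from the original one whether or not the visitation measure there is normalized. The condition on $P$ is the integrated form that the original proof uses. It is printed there as a pointwise bound on densities, which gives our form after multiplying $L_P$ by the volume of the state space.

The original theorem contains two further constants without explicit values. The first is a number $\lambda>0$ such that

$$
v^\top A_\theta v\le-\lambda\|v\|^2\qquad\text{for all }\theta,v. \tag{1}
$$

The second, written there as $L_\nu=\frac12C_\nu L_PL_f$, is a Lipschitz constant for the visitation measure from every initial state. In our notation, $L_\nu\ge\operatorname{Lip}(G_\theta)$. We allow any such $\lambda$ and $L_\nu$. Their existence is proved in Appendix A.1 and in (4), respectively.

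The remaining constants are

$$
C_A=2C_\phi^2,\qquad C_b=RC_\phi,\qquad C_w=\frac{C_b}{\lambda_A},\qquad L_h=L_f^2,
$$

$$
C_Q=L_r+\frac{\gamma RL_P}{1-\gamma},\qquad
C_u=\frac{L_fC_Q}{(1-\gamma)\lambda_\Psi},\qquad
L_V=RL_\nu+\frac{L_rL_f}{1-\gamma},
$$

$$
K=L_\psi C_Q+L_f(L_QL_f+\gamma L_PL_V),\qquad
L_w=\frac{L_J}{\lambda_\Psi}+\frac{C_u}{\lambda_\Psi}\Big(L_f^2L_\nu+\frac{2L_fL_\psi}{1-\gamma}\Big).
$$

Here $C_u$ is the original $C_{w_\xi}$, and $L_J$ is any number at least $K/(1-\gamma)$. This covers both the value $K/(1-\gamma)+L_fL_\nu^2C_Q$ stated by Vasan et al. and the value $K/(1-\gamma)+L_fL_\nu C_Q$ derived in their proof.

**Lemma 1.** *Under Assumptions 1–3, $J$ is differentiable, and*

$$
\nabla J(\theta)=\Psi_\theta u_\theta,\qquad \|u_\theta\|\le C_u,\qquad \operatorname{Lip}(u_\theta)\le2L_w,\qquad \operatorname{Lip}(\nabla J)\le2L_hL_w .
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and put $\rho=\lambda\alpha_w$ and $\tau=L_hL_w\alpha_\theta/\rho$. Suppose that $\alpha_w\le\lambda/(2C_A^2)$ and $\tau\le1/16$. Then, for all $M,T\ge1$,*

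$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac1T\Big(\frac{4R}{\alpha_\theta}+\frac{4L_h^2}{\rho}\|w_0-u_{\theta_0}\|^2\Big)+B, \tag{2}
$$

*where, with $\eta=2\rho\tau+64\tau^2$ and $\sigma=C_AC_u+C_b$,*

$$
B=\frac{L_h^2}{M}\Big(2\eta C_u^2+\frac{12\alpha_w\sigma^2}{\lambda}\Big)+\frac{16L_h^2C_A^2}{\lambda^2}\,\kappa^2 .
$$

*In particular,*

$$
\min_{0\le t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{c_1}{T}+\frac{c_2}{M}+c_3\kappa^2, \tag{3}
$$

*with the constants of Vasan et al. (2024):*

$$
\begin{aligned}
c_1&=\frac{8R}{\alpha_\theta(1-\gamma)}+\frac{144L_h^2}{\rho}\|w_0-w^*_{\theta_0}\|^2,\\
c_2&=72L_h^2C_u^2+\frac{144L_h^2}{\rho}\Big[48\alpha_w^2(C_A^2C_w^2+C_b^2)+\frac{96L_w^2L_h^2C_u^2\alpha_\theta^2}{\rho}\Big],\\
c_3&=18L_h^2+\frac{144L_h^2}{\rho}\cdot\frac{24L_w^2L_h^2\alpha_\theta^2+24}{\rho}.
\end{aligned}
$$

**Comparison with Theorem 3 of Vasan et al. (2024).** That theorem asserts (3) under the same condition on $\alpha_w$ and three more: $\tau\le1/(24\sqrt6)$, $\alpha_\theta\le1/(4L_J)$, and $M\ge48\alpha_wC_A^2/\lambda$. Theorem 1 relaxes the first and removes the other two.

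The difference matters for incremental learning. For $M\le72$, (3) is weaker than the trivial bound $\|\nabla J\|^2\le L_h^2C_u^2$. In contrast, taking $M=1$, $\alpha_w\propto T^{-2/5}$, and $\alpha_\theta\propto T^{-3/5}$ in (2) gives $O(T^{-2/5}+\kappa^2)$.

### 3.2 Proofs

#### 3.2.1 Proof of Lemma 1

We have $\|G_\theta\|=1/(1-\gamma)$ and $\operatorname{Lip}(P_\theta)\le L_PL_f$. The resolvent identity $G_\theta-G_{\theta'}=\gamma G_\theta(P_\theta-P_{\theta'})G_{\theta'}$ therefore gives

$$
\ell:=\operatorname{Lip}(G_\theta)\le\frac{\gamma L_PL_f}{(1-\gamma)^2}. \tag{4}
$$

Also $\ell\le L_\nu$ by definition. For any bounded scalar, vector, or matrix function $F_\theta(s,\epsilon)$, changing one factor at a time gives the product rule

$$
\operatorname{Lip}(G_\theta\,\mathbb E_\epsilon F_\theta)\le\ell\,\sup\|F_\theta\|+\frac{\operatorname{Lip}(F_\theta)}{1-\gamma}. \tag{5}
$$

We apply this rule three times.

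*Values.* Taking $F_\theta=r(s,f_\theta)$ gives $\operatorname{Lip}(V_\theta)\le L_V$. By Assumption 2 and $|V_\theta|\le R/(1-\gamma)$, the function $Q_\theta$ is $C_Q$-Lipschitz in $a$. Likewise, $Q_\theta-Q_{\theta'}$ is $\gamma L_PL_V\|\theta-\theta'\|$-Lipschitz in $a$. With Assumption 3, this gives

$$
\|q_\theta\|\le C_Q,\qquad \operatorname{Lip}(q_\theta)\le L_QL_f+\gamma L_PL_V .
$$

Since $\|\psi_\theta\|\le L_f$, we obtain $\|\psi_\theta q_\theta\|\le L_fC_Q$ and $\operatorname{Lip}(\psi_\theta q_\theta)\le K$. The first of these bounds gives $\|u_\theta\|\le C_u$.

*Gradient.* The two bounds on $\ell$ imply

$$
(1-\gamma)\ell C_Q=(1-\gamma)\ell L_r+\gamma L_PR\,\ell\le\gamma L_PL_V .
$$

Taking $F_\theta=\psi_\theta q_\theta$ in (5) thus gives

$$
\operatorname{Lip}(g_\theta)\le(1-\gamma)\ell L_fC_Q+K\le2K\le2(1-\gamma)L_J\le2L_hL_w .
$$

The last step uses $L_J\le\lambda_\Psi L_w$ and $(1-\gamma)\lambda_\Psi\le\|\Psi_\theta\|\le L_h$.

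*Weights.* Taking $F_\theta=\psi_\theta\psi_\theta^\top$ gives $\operatorname{Lip}(\Psi_\theta)\le(1-\gamma)L_\nu L_f^2+2L_fL_\psi$. Since

$$
\Psi_\theta(u_\theta-u_{\theta'})=(g_\theta-g_{\theta'})-(\Psi_\theta-\Psi_{\theta'})u_{\theta'},
$$

we get

$$
\operatorname{Lip}(u_\theta)\le\frac{2(1-\gamma)L_J+C_u\operatorname{Lip}(\Psi_\theta)}{(1-\gamma)\lambda_\Psi}\le2L_w .
$$

It remains to identify $g_\theta$ with $\nabla J(\theta)$. The Bellman equations give

$$
V_{\theta'}-V_\theta=G_{\theta'}\,\mathbb E_\epsilon\big[Q_\theta(\cdot,f_{\theta'})-Q_\theta(\cdot,f_\theta)\big],
$$

as one checks by applying $I-\gamma P_{\theta'}$ to both sides. The map $\theta'\mapsto Q_\theta(s,f_{\theta'}(s,\epsilon))$ has an $(L_\psi C_Q+L_f^2L_Q)$-Lipschitz gradient. Hence the bracket equals $\langle\psi_\theta q_\theta,\theta'-\theta\rangle+O(\|\theta'-\theta\|^2)$, uniformly in $(s,\epsilon)$. By (4), replacing $G_{\theta'}$ with $G_\theta$ costs another $O(\|\theta'-\theta\|^2)$. Integrating against $(1-\gamma)d_0$ yields $\nabla J(\theta)=g_\theta=\Psi_\theta u_\theta$. ∎

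#### 3.2.2 Proof of Theorem 1

Since $\lambda\le\|A_\theta\|\le C_A$, the step-size conditions give

$$
2\alpha_w^2C_A^2\le\rho\le\tfrac12,\qquad \eta\le\tfrac12 .
$$

Define the critic's error and the potential by

$$
e_t=w_t-u_{\theta_t},\qquad \Phi_t=\frac{4L_h^2}{\rho}\|e_t\|^2-\frac{2}{\alpha_\theta}J(\theta_t).
$$

Fix $t$, and let $\mathbb E_t$ denote expectation conditional on the iterates up to time $t$. We drop the subscripts $t$ and $\theta_t$ from current quantities, and write $h=\hat\Psi w$ for the actor's direction. We use twice the fact that an average of $M$ i.i.d. vectors of norm at most $c$ has total variance at most $c^2/M$.

**Step I: Contracting the critic toward the compatible weights.** Let $\zeta=\hat Au+\hat b$ be the sampled TD update at $u$. Its variance is at most $\sigma^2/M$. Its mean $\bar\zeta=A(u-w^*)$ has norm at most $C_A\kappa$. The critic's update reads $e_{t+1}=x+y$, where

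$$
x=e+\alpha_w(\hat Ae+\zeta-\bar\zeta),\qquad y=\alpha_w\bar\zeta+u-u_{\theta_{t+1}} .
$$

Lemma 1 gives $\|y\|\le\alpha_wC_A\kappa+2L_w\alpha_\theta\|h\|$. By (1) and $\|\hat A\|\le C_A$,

$$
\begin{aligned}
\mathbb E_t\|x\|^2&=\|e\|^2+2\alpha_we^\top Ae+\alpha_w^2\,\mathbb E_t\|\hat Ae+\zeta-\bar\zeta\|^2\\
&\le(1-2\rho+2\alpha_w^2C_A^2)\|e\|^2+\frac{2\alpha_w^2\sigma^2}{M}\\
&\le\Big(1-\frac\rho2\Big)^2\|e\|^2+\frac{2\alpha_w^2\sigma^2}{M}.
\end{aligned}
$$

Young's inequality $\|x+y\|^2\le\|x\|^2/(1-\rho/2)+2\|y\|^2/\rho$ now yields

$$
\mathbb E_t\|e_{t+1}\|^2-\|e\|^2\le-\frac\rho2\|e\|^2+\frac{3\alpha_w^2\sigma^2}{M}+\frac{4\alpha_w^2C_A^2\kappa^2}{\rho}+\frac{16L_w^2\alpha_\theta^2}{\rho}\,\mathbb E_t\|h\|^2. \tag{6}
$$

**Step II: Bounding the actor's progress.** We have $\mathbb E_th=\Psi w$. By Lemma 1, the bias of this direction is exactly $\Psi w-\nabla J=\Psi e$. Since $\nabla J$ is $2L_hL_w$-Lipschitz,

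$$
\begin{aligned}
\frac2{\alpha_\theta}\big(\mathbb E_tJ(\theta_{t+1})-J(\theta_t)\big)
&\ge2\langle\nabla J,\Psi w\rangle-2\rho\tau\,\mathbb E_t\|h\|^2\\
&\ge\|\nabla J\|^2+\|\Psi w\|^2-L_h^2\|e\|^2-2\rho\tau\,\mathbb E_t\|h\|^2,
\end{aligned} \tag{7}
$$

where the second line uses $2\langle v,v'\rangle=\|v\|^2+\|v'\|^2-\|v-v'\|^2$.

The variance of $h$ is at most $L_h^2\|w\|^2/M\le2L_h^2(\|e\|^2+C_u^2)/M$. Because $\eta\le1/2$ and $M\ge1$,

$$
\eta\,\mathbb E_t\|h\|^2\le\|\Psi w\|^2+L_h^2\|e\|^2+\frac{2\eta L_h^2C_u^2}{M}. \tag{8}
$$

**Step III: Telescoping.** Multiply (6) by $4L_h^2/\rho$ and subtract (7). The coefficient of $\mathbb E_t\|h\|^2$ is $64\tau^2+2\rho\tau=\eta$, so (8) applies. The terms in $\|e\|^2$ and $\|\Psi w\|^2$ cancel, leaving

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le-\|\nabla J(\theta_t)\|^2+B .
$$

The iterates are bounded at each finite time, so we may take expectations and sum over $t<T$. Since $\Phi_0-\Phi_T\le4L_h^2\|e_0\|^2/\rho+4R/\alpha_\theta$, this proves (2).

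To obtain (3), substitute the following into (2):

$$
\|e_0\|^2\le2\|w_0-w^*_{\theta_0}\|^2+2\kappa^2,\qquad
\frac{\alpha_w\sigma^2}{\lambda}\le C_u^2+\frac{2\alpha_w^2C_b^2}{\rho},\qquad
\frac{C_A^2}{\lambda^2}\le\frac1{2\rho}.
$$

The coefficients of $1/T$, $1/M$, and $\kappa^2$ are then at most

$$
\frac{4R}{\alpha_\theta}+\frac{8L_h^2}{\rho}\|w_0-w^*_{\theta_0}\|^2\le c_1,\qquad
13L_h^2C_u^2+\frac{24L_h^2\alpha_w^2C_b^2}{\rho}\le c_2,\qquad
\frac{16L_h^2}{\rho}\le c_3 .
$$

The minimum is at most the average, and (3) follows. ∎

## 4 Conclusion

We proved the convergence theorem for RPG-TD from a single one-step inequality. Measuring the critic from the compatible weights makes the actor's bias linear in the critic's error, and the TD fixed point enters the recursion only through $\|A_\theta u_\theta+b_\theta\|\le C_A\kappa$. The argument covers every batch size. It includes deterministic policies as the case in which $f_\theta$ ignores $\epsilon$.

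**Limitations and Future Work** Like the original theorem, ours assumes a linear critic and independent samples from $d_\theta$ and $\nu_\theta$. It does not cover the full Action Value Gradient method, which uses a single trajectory, neural networks, and entropy regularization. We do not claim that the single-sample rate $T^{-2/5}$ is optimal.

## A Theoretical Foundations

### A.1 Existence of a Uniform $\lambda$

We check that (1) follows from Assumption 4. Let $\phi,\phi'$ be the features of a stationary transition, let $v$ be a unit vector, and put $m=\mathbb E(v^\top\phi)^2$. Stationarity and the Cauchy–Schwarz inequality give

$$
v^\top A_\theta v\le-(1-\gamma)m,\qquad \|A_\theta^\top v\|\le2C_\phi\sqrt m .
$$

The first estimate is the classical one of Tsitsiklis and Van Roy (1997). Since $|\det A_\theta|\ge\lambda_A^n$ and $\|A_\theta\|\le C_A$, every singular value of $A_\theta$ is at least $\lambda_A^n/C_A^{n-1}$. The second estimate therefore bounds $m$ away from zero, uniformly in $\theta$ and $v$. This proves (1).

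### A.2 The Role of Normalization

Suppose the actor samples from the probability distribution $\nu_\theta$, but (3) is read as a bound for the unnormalized return $J/(1-\gamma)$ with unchanged constants. The following example shows that this reading is false.

Let the states be independent and uniform on $\{-1,1\}$, regardless of the actions. Take

$$
\gamma=0.999,\qquad f_\theta=\theta\in\mathbb R,\qquad \phi(s,a)=s,\qquad r(s,a)=2+\sin a+s\cos a,\qquad R=4 .
$$

All four assumptions hold, with $\Psi_\theta=1$ and $A_\theta=-1$. Moreover, $w^*_\theta=u_\theta=\cos\theta$, so $\kappa=0$.

Start from $\theta_0=0$ and $w_0=1$. Fix an admissible $\alpha_w$, and set $\alpha_\theta=1/T$, with $T$ large enough for the original step-size conditions. As $M\to\infty$, the iterates up to time $T$ converge in probability to those of

$$
w_{t+1}=(1-\alpha_w)w_t+\alpha_w\cos\theta_t,\qquad \theta_{t+1}=\theta_t+w_t/T .
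$$

These satisfy $|w_t|\le1$ and $|\theta_t|\le1$ for $t\le T$. By bounded convergence, the expected squared gradient of the unnormalized return at each such $t$ tends to at least $10^6\cos^2 1>250{,}000$. The right side of (3) tends to $8R/(1-\gamma)=32{,}000$.

To work consistently with the unnormalized return, one can weight each actor sample by the mass $1/(1-\gamma)$ of its visitation measure. This is Algorithm 1 with actor step size $\alpha_\theta/(1-\gamma)$. Dividing (2) by $(1-\gamma)^2$ and repeating the final substitution gives (3) for that return, with $L_h=L_f^2/(1-\gamma)$ in both the hypotheses and the constants.

### A.3 Related Theoretical Works

The closest proof technique is that of Chen et al. (2021), extended by Shen and Chen (2022). We take from them the form of the potential and the idea of retaining the squared mean step in (7) to pay for the movement of the critic's target. Their analyses use a critic fixed point with a Lipschitz derivative. Huang et al. (2024) remove that requirement through an auxiliary-sequence argument, but assume that the mean critic update is Lipschitz in the actor's parameters. Olshevsky and Gharesifard (2022) use a nonlinear small-gain argument for finite, uniformly mixing problems with a projected critic.

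These works obtain the faster single-sample rate $T^{-1/2}$ under their hypotheses. Those hypotheses do not follow from Assumptions 1–4, which permit discontinuous features. The exponent $2/5$ that we obtain for $M=1$ is familiar from two-timescale analysis (Hong et al., 2020).

The other ingredients are also classical. The second-moment estimate in Step I follows the i.i.d. TD analysis of Bhandari et al. (2018), centered here at $u_\theta$ instead of $w^*_\theta$. The gradient formula is due to Silver et al. (2014) for deterministic policies and appears in Lan et al. (2022) for reparameterized ones. Our derivation of it uses the performance difference identity of Kakade and Langford (2002). Regularity bounds of the kind in Lemma 1 appear in Xiong et al. (2022) and Vasan et al. (2024). Our contribution is the change of reference point, together with the shorter proof and weaker conditions that it permits.
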